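\documentclass[aps,pra,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Semi--Supervised Clustering with Many Clusters:\\
Detection before the Constraints Percolate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sparse graphs with $q$ equal planted clusters and $\rho$ random,
noiseless pair--wise constraints per node. For two clusters, the detection
threshold is known to disappear when the constraints percolate. We prove that for
every $q\ge3$ it disappears strictly before the must--links percolate at $\rho=q$.
For large $q$, and for assortative graphs whose within--cluster density is a
bounded multiple of the mean, we find the detection boundary to leading order at
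every constraint density. It ends at $\rho=q[1-(y_*+o(1))/\log q]$, where
$y_*\approx0.194$ is given by an explicit formula. When the graph carries no
information, we also find the optimal accuracy to leading order in the window
$\rho=q-O(q/\log q)$, and show that every assignment satisfying the constraints
attains it. In that case, low--degree polynomials cannot tell the constraints from
random answers for $\rho<q-1$, whereas for $\rho>q$ a simple elimination rule is
optimal to leading order in the window. The yield of this rule jumps at $\rho=q$
for every $q\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

Many networks consist of groups of nodes that are linked more densely to each
other than to the rest~\cite{fortunato}. The planted partition model is the
standard setting in which to ask whether such groups can be found. In sparse
graphs the answer changes at a {\em detection threshold}, below which no method
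beats a random guess~\cite{leone,decelle}. For two equal clusters the threshold is
the Kesten--Stigum bound~\cite{mns1,mns2,massoulie}. For many clusters, detection
remains possible well below that bound, but apparently only by exhaustive
search~\cite{decelle,abbe,banks}.

Background knowledge can change this picture. The effect of revealing the labels
of some nodes is studied in~\cite{armen,zhang,kanade}. A weaker and often more
natural kind of knowledge consists of {\em must--links} and {\em cannot--links},
which say whether two nodes share a cluster~\cite{wagstaff}. Ver Steeg, Galstyan
and Allahverdyan~\cite{vga} analyzed such constraints for two clusters with the
zero temperature cavity method. They found that a low density of hard constraints
only moves the threshold, and that the threshold disappears once the constraints
percolate. The reason is transitivity: a connected set of constraints fixes the
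relative labels of all its nodes. For the optimal estimator, this conclusion now
follows from results on labeled block models~\cite{lmx,stephan}.

With $q\ge3$ clusters, a cannot--link no longer fixes a relative label. Only the
must--links are transitive, and they percolate at $\rho=q$ constraints per node.
The Kesten--Stigum bound for constraints alone is $\rho=q-1$~\cite{saade,stephan}.
To our knowledge, the density at which the threshold actually disappears has not
been determined. The variational formula of~\cite{ckpz} covers cannot--links but
not must--links. The moment bounds of~\cite{banks} concern graphs without
constraints, and for assortative graphs they differ by a factor of at least two.

This paper solves the problem to leading order for large $q$. The answer is
governed by the connected components of the must--link graph. Naming the cluster
of a component costs $\log q$ in entropy whatever its size, while the evidence
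about it grows with its size. So the largest components become recoverable
together, and they do so while all of them are still small compared with the
graph. Our results are as follows.

\begin{itemize}
\item For every $q\ge3$, constraints alone allow detection strictly below
$\rho=q$. For large $q$ and bounded within--cluster contrast, we find the whole
detection boundary to leading order (Theorem~\ref{t:boundary}). It ends at
$\rho=q[1-(y_*+o(1))/\log q]$. At $\rho=0$, the theorem shows that the upper bound
of~\cite{banks} is asymptotically exact for bounded contrast.
\item For large $q$ and an uninformative graph, we find the optimal accuracy at
$\rho=q(1-y/\log q)$ for each fixed $y<y_*$ (Theorem~\ref{t:accuracy}). Any
assignment that satisfies the constraints attains it to leading order.
\item For every $q\ge3$, deduction by elimination does nothing below $\rho=q$ and
labels a fraction of nodes bounded away from zero above it
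(Theorem~\ref{t:elim}). Below the Kesten--Stigum bound, polynomials of degree
proportional to the number of nodes cannot test for the clusters
(Theorem~\ref{t:low}).
\end{itemize}

We use the first and second moment framework of~\cite{achlioptas,banks}.
Conditioning on the edges shared by two assignments is an idea taken
from~\cite{bmvvx}, and the low--degree calculation follows~\cite{hopkins,bbkmw}.
Two steps make the moment bounds meet. The first moment is applied only to
components above an optimal size. The second moment is truncated separately in
each cluster, at an entropy cost of $O(\log\log q)$ per component.

Section~\ref{s:model} defines the model and collects the tools.
Section~\ref{s:boundary} locates the detection boundary, and
Section~\ref{s:window} treats the accuracy near percolation.
Section~\ref{s:efficient} considers efficient methods, and
Section~\ref{s:discussion} discusses the results.

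\section{Model}
\label{s:model}

There are $n$ nodes and $q$ clusters of $m=n/q$ nodes each. The true assignment
$\sigma$ is uniform among such {\em balanced} assignments. Put
$X^\sigma_{vv'}=q\one\{\sigma_v=\sigma_{v'}\}-1$. Each pair of nodes is an edge
with probability $(d/n)(1+\theta X^\sigma_{vv'})$, where $0\le\theta\le1$.
Independently, each pair is queried with probability $\rho/n$. A queried pair
becomes a must--link if its nodes share a cluster, and a cannot--link otherwise.
In~\cite{vga} the constraints are placed on edges of the graph. When $\theta=0$,
they then have the same law as ours.

The {\em accuracy} of an estimate is the fraction of nodes that it labels
correctly, maximized over renamings of the clusters. The clusters are
{\em detectable} if, for some $\eta>0$, some estimator has accuracy at least
$1/q+\eta$ with probability tending to one (w.h.p.). They are {\em undetectable}
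if the accuracy of every estimator tends to $1/q$ in probability. Estimators know
the parameters and may be randomized.

We always let $n\to\infty$ first. The symbols $O(1)$, $o(1)$ and $o(n)$ refer to
this limit, and $o_q(1)$ to a subsequent limit $q\to\infty$. Constants $C$ do not
depend on $q$. We write
\begin{equation}
\ell=\log q,\qquad c=\frac\rho q,\qquad \mu=(q-1)\theta,\qquad
K=c+\frac dq\,h(\mu),\qquad h(x)=(1+x)\log(1+x)-x .
\end{equation}
Here $c$ is the mean number of must--links per node, and the contrast $1+\mu$ is
the ratio of the within--cluster edge density to the mean. The number $K$ measures
the evidence supplied by the cannot--links and the graph.

\subsection{Blocks}

A {\em block} is a connected component of the must--link graph. Inside each
cluster, this graph is an Erd\H os--R\'enyi graph of mean degree $c$. We use its
standard local description~\cite{hofstad}. The empirical law of the size of a
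node's block converges, in each cluster, to that of the total size $S$ of a
Poisson$(c)$ branching process,
\begin{equation}
\P(S=s)=\frac{e^{-cs}(cs)^{s-1}}{s!}
=\frac{(1+O(1/s))\,e^{1-c}}{\sqrt{2\pi}}\,s^{-3/2}\,(ce^{1-c})^{s-1}.
\label{borel}
\end{equation}
For $c>1$ each cluster has one giant block, which corresponds to $S=\infty$.
Define
\begin{equation}
\phi_s=\P(S\ge s),\qquad N_s=\E[S^{-1};S\ge s],\qquad
D(c)=\inf_{s:\,\phi_s>0}\frac{2N_s}{\phi_s^2}.
\end{equation}
Thus the blocks of size at least $s$ number $N_sn+o(n)$ and contain
$\phi_sn+o(n)$ nodes.

For a set $U$ of blocks in one cluster, let $mN(U)$ be the number of its blocks
and $m\phi(U)$ the number of its nodes. For given $\phi(U)$, the count $N(U)$ is
smallest when $U$ consists of the largest blocks. Hence, uniformly in $U$,
\begin{equation}
N(U)\ge\mathcal N(\phi(U))-o(1)\ge \tfrac12D(c)\,\phi(U)^2-o(1),
\label{iso}
\end{equation}
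where $\mathcal N$ interpolates linearly between the points $(\phi_s,N_s)$ and
vanishes on $[0,\P(S=\infty)]$. The second inequality holds because a chord lies
above a parabola.

Near percolation we need the following functions of $t>0$, where $y$ is real and
$y_-=\max(-y,0)$:
\begin{equation}
g_y(t)=\frac{e^{-y^2t/2}}{\sqrt{2\pi}\,t^{3/2}},\qquad
A_y(t)=2y_-+\int_t^\infty g_y(x)\,dx,\qquad
B_y(t)=\int_t^\infty \frac{g_y(x)}x\,dx,\qquad
F_y=\tfrac12A_y^2-B_y .
\end{equation}
The constant in our results is
\begin{equation}
y_*=\sup_{t>0}\frac{A_1(t)^2}{2B_1(t)}\approx0.194 .
\end{equation}
Its numerical value is not used in the proofs.

\begin{lemma}\label{l:blocks}
(a) Let $c=1-y/\ell$, with $y$ fixed and $\ell\to\infty$. For
$s=\lceil t\ell^2\rceil$ we have $\ell\phi_s\to A_y(t)$ and
$\ell^3N_s\to B_y(t)$, locally uniformly in $t$. For all $s$, we have
$\phi_s\le C(s^{-1/2}+1/\ell)$.

(b) $D(c)=0$ for $c\ge1$. For $c<1$ we have $2(1-c)\le D(c)\le2$, and
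$D(c)\sim(1-c)/y_*$ as $c\uparrow1$. In particular $D(c)\le C(1-c)$.

(c) Let $y<y_*$. The equation $tA_y(t)=1$ has a smallest root $t_y$, and $F_y$ has
its unique maximum $F^*>0$ there. If $t_0>t_y$ is close enough to $t_y$, then
$\sup_{t\ge t'}F_y(t)<F_y(t_0)$ for each $t'>t_0$. If $y\le0$, then $tA_y(t)>1$
for all $t>t_y$.
\end{lemma}

\begin{proof}
(a) This follows from Eq.~\eqref{borel} by Riemann sums, together with
$\log(ce^{1-c})=-(y^2/2+o_q(1))/\ell^2$ and $\ell\,\P(S=\infty)\to2y_-$.

(b) For $c\ge1$ the ratio $N_s/\phi_s^2$ tends to zero as $s\to\infty$. Let
$\epsilon=1-c>0$. Cauchy--Schwarz gives $\phi_s^2\le N_s\E[S;S\ge s]$, and
$\E S=1/\epsilon$. This proves the lower bound, and $s=1$ gives the upper bound.
As $\epsilon\to0$, part (a) shows that $2N_s/\phi_s^2$ at $s=t/\epsilon^2$ is
asymptotic to $2\epsilon B_1(t)/A_1(t)^2$. By Eq.~\eqref{borel}, the ratio is at
least $\epsilon/(C\sqrt t)$ for $t\le1$. By the Cauchy--Schwarz bound, it is at
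least $\epsilon e^{t/4}/C$ for $t\ge1$. So only a compact range of $t$ matters.

(c) We have $F_y'=(g_y/t)(1-tA_y)$, $F_y(0+)=-\infty$ and $F_y(\infty)=2y_-^2$.
For $y=0$, we have $tA_0(t)=\sqrt{2t/\pi}$. Otherwise put $x=|y|\sqrt t$, and let
$p$ and $T$ be the standard normal density and upper tail. Then
\[
(tA_y)'=2y_-+|y|\,[\,p(x)/x-2T(x)\,].
\]
For $y<0$ this is positive. So for $y\le0$ the function $tA_y$ increases from $0$
to $\infty$, and the claims follow. For $y>0$ the derivative changes sign once,
since $xT(x)/p(x)=\int_0^\infty e^{-v-v^2/(2x^2)}dv$ increases from $0$ to $1$.
Also $A_y(t)=yA_1(y^2t)$ and $B_y(t)=y^3B_1(y^2t)$, so $F_y$ is positive somewhere
when $y<y_*$. Hence $F_y$ increases to a positive maximum, then decreases, and
finally increases to $0$.
\end{proof}

\subsection{The posterior}

Condition on the must--links. Their likelihood is the same for all balanced
assignments that are constant on blocks, so $\sigma$ has the uniform law $\pi$ on
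this set. If there are $k$ blocks, then w.h.p.
\begin{equation}
\pi(\tau)\le q^{-k}e^{o(n)} .
\label{prior}
\end{equation}
To see this, permute the true labels among the blocks of each size $s\le s_1$.
This preserves balance. The blocks of each such size are divided evenly among the
clusters up to $o(n)$, and at most $n/s_1$ blocks are larger. We obtain at least
$q^{k-n/s_1}e^{-o(n)}$ assignments, and $s_1$ is arbitrary.

Let $Q$ be the law under which each pair is independently an edge with probability
$d/n$, and a cannot--link with probability $\rho(1-1/q)/n$. Let $L_\tau$ be the
likelihood ratio of the edges and cannot--links under the assignment $\tau$,
relative to $Q$. It is a product over pairs. The posterior is $\pi(\tau)L_\tau/L$,
where $L=\sum_\tau\pi(\tau)L_\tau$.

The {\em cell} $(i,j)$ is the set of nodes with $\sigma_v=i$ and $\tau_v=j$. Write
its size as $mr_{ij}$. We call the vector $r_i=(r_{ij})_j$ a {\em row}, and put
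$\bu=(1/q,\dots,1/q)$. Norms of vectors are Euclidean.

\begin{lemma}\label{l:moments}
(a) Let $a=qd\theta^2+\rho/(q-1)$. Given $\sigma$, the part of $L_\tau$ coming
from any fixed set of pairs has mean at most
$\exp[\frac a{qn}\sum X^\sigma_{vv'}X^\tau_{vv'}+O(1)]$, with the sum over that
set. For balanced $\tau$ and the set of all pairs, the exponent is
\begin{equation}
\frac{ma}2\sum_i|r_i-\bu|^2+O(1).
\label{second}
\end{equation}
(b) W.h.p.\ $L\ge e^{-\sqrt n}$. For each fixed $s$, w.h.p.
\begin{equation}
\frac1n\log L\ge\frac12\Big(1-\frac1q\Big)K\phi_s^2-\ell N_s-o(1).
\label{Llow}
\end{equation}
\end{lemma}

\begin{proof}
(a) Suppose an indicator has probabilities $p_0$, $p_\sigma$ and $p_\tau$ under
$Q$, $\sigma$ and $\tau$. Its factor in $L_\tau$ has mean
$1+(p_\sigma-p_0)(p_\tau-p_0)/[p_0(1-p_0)]$. Multiply these factors, and use
$\sum_{v,v'}X^\sigma_{vv'}X^\tau_{vv'}=n^2\sum_i|r_i-\bu|^2$.

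(b) For any event $\mathcal E$, conditionally on the must--links,
\[
\P(L\le e^x)\le\P(\mathcal E^c)+e^xQ(\mathcal E).
\]
The sure event gives the first claim. Now let $\Gamma$ be the union of the blocks
of size at least $s$, and let $L^\Gamma_\tau$ be the likelihood ratio of the pairs
inside $\Gamma$. Each pair contributes a relative entropy, which is nonnegative,
to the mean of $\log L^\Gamma_\sigma$. There are $(\phi_s^2+o(1))n^2/(2q)$ pairs
within clusters, and each contributes $[dh(\mu)+\rho(1-1/q)+o(1)]/n$. The variance
is $O(n)$. So w.h.p.
\[
\log L^\Gamma_\sigma\ge n[(1-1/q)K\phi_s^2/2-o(1)] .
\]
Let $\mathcal E$ be the event that some labeling of the blocks in $\Gamma$ reaches
this value. There are $q^{N_sn+o(n)}$ labelings, and each ratio has mean one under
$Q$. Markov's inequality bounds $Q(\mathcal E)$ and gives Eq.~\eqref{Llow}.
\end{proof}

Given the data, $\sigma$ and a posterior sample $\tau$ are independent posterior
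samples. The next lemma turns facts about this pair into bounds on all estimators.

\begin{lemma}\label{l:replica}
Suppose that a property of the data and $(\sigma,\tau)$ holds w.h.p., and is
unchanged by renaming the labels of $\sigma$ or of $\tau$. Suppose that, along a
subsequence, some estimator has accuracy at least $\alpha$ with probability
bounded away from zero. Then there are data and a law on assignments constant on
blocks, with marginals $p_v$, such that $\frac1n\sum_v\max_jp_v(j)\ge\alpha$ and
two independent draws have the property with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Count the estimator's randomness as part of the data. With probability bounded
away from zero, the posterior probability of success is bounded away from zero.
Choose such data for which the property fails with conditional probability $o(1)$.
Condition the posterior on success, and rename the labels of each sample to match
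the estimate best.
\end{proof}

Finally, put
\[
\gamma=\ell^{-12},\qquad \Lambda=\ell-2\log(1/\gamma)=(1-o_q(1))\,\ell .
\]
Call a cell {\em heavy} if $r_{ij}\ge\gamma$. A row has at most $1/\gamma$ heavy
cells, and the other cells contribute at most $\gamma$ to $|r_i|^2$.

\begin{lemma}\label{l:heavy}
Label some or all of the blocks of one cluster independently and uniformly. Let
$U$ be the set of blocks in heavy cells. For any function $G$ and event
$\mathcal E$,
\[
\E[e^{mG(U)};\mathcal E]\le2^q\exp\Big(m\gamma+m\max_U\,[G(U)-\Lambda N(U)]\Big),
\]
where the maximum is over the sets $U$ that can occur on $\mathcal E$.
\end{lemma}

\begin{proof}
There are at most $2^q$ choices for the set of heavy labels. For each choice, all
blocks of a given set $U$ receive these labels with probability at most
$(\gamma q)^{-|U|}=\gamma^{|U|}e^{-\Lambda|U|}$. Now use
$\sum_U\gamma^{|U|}\le(1+\gamma)^m$.
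\end{proof}

\section{The detection boundary}
\label{s:boundary}

We first consider the graph and the constraints together. To leading order, the
boundary is the curve $K=D(c)\log q$.

\begin{theorem}\label{t:boundary}
(a) For every $q\ge2$, the clusters are detectable if $(1-1/q)K>D(c)\log q$.

(b) For every $\mu_0<\infty$ and $\delta\in(0,1)$ there is $q_0$ such that, for
$q\ge q_0$ and $\mu\le\mu_0$, the clusters are undetectable if
$K\le(1-\delta)D(c)\log q$.
\end{theorem}

\begin{proof}[Proof of (a)]
Choose $s$ for which the right side of Eq.~\eqref{Llow} is positive. Then $L$ is
exponentially large w.h.p. By Eq.~\eqref{second} and Markov's inequality, the
assignments with $\sum_i|r_i-\bu|^2\le\eta$ contribute at most
$e^{ma\eta/2+o(n)}$ to $L$. So for small $\eta>0$, a posterior sample has
$\sum_{ij}r_{ij}^2>1+\eta$ w.h.p.

The matrix $(r_{ij})$ is doubly stochastic, and hence an average of permutation
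matrices. Its inner product with one of them is therefore at least
$\sum_{ij}r_{ij}^2$. So the sample has accuracy at least $(1+\eta)/q$.
\end{proof}

\begin{proof}[Proof of (b)]
Constants may depend on $\mu_0$ and $\delta$. The hypothesis forces $c<1$ and
$\ell D\ge c$. Put $\epsilon=1-c$. Lemma~\ref{l:blocks}(b) and the bound
$h(\mu)\ge\mu^2/[2(1+\mu)]$ give
\begin{equation}
\ell D\ge\tfrac12,\qquad \epsilon\ge\frac1{C\ell},\qquad a\le\bar a:=C\ell .
\label{range}
\end{equation}
Call a row {\em quiet} if $|r_i-\bu|\le\ell^{-4}$, and {\em active} otherwise. We
bound the mean of $L_\tau$ on a likely event by a product over rows, and then sum
each row separately.

{\em Step 1: truncation.} Condition on $\sigma$ and the must--links. Consider a
map $\omega$ from the blocks of one cluster to
$\{0,1,\dots,\lfloor1/\gamma\rfloor\}$. Let $U$ be the set of blocks with nonzero
value. Let $P_\omega$ be the number of node pairs with equal nonzero values, and
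$e_\omega$ the number of edges among those pairs. Then $e_\omega$ is binomial with
mean $\bar e_\omega=d(1+\mu)P_\omega/n$. Put
\[
\beta=\log(1+\mu),\qquad z_\omega=2|U|\log(1/\gamma)+\gamma m+\sqrt n .
\]
Fix $\eta>0$ so small that $\eta\beta\le1$ and
$\eta(1+\mu)\beta^2\le\delta h(\mu)/2$ for all $\mu\le\mu_0$. The exponential
Markov inequality with parameter $\eta\beta$ shows that
\begin{equation}
\beta e_\omega\le\beta(1+\eta\beta)\,\bar e_\omega+z_\omega/\eta
\label{trunc}
\end{equation}
fails with probability at most $e^{-z_\omega}$. Moreover
$\sum_\omega e^{-z_\omega}\le(1+\gamma)^me^{-\gamma m-\sqrt n}\le e^{-\sqrt n}$.
So the event $\mathcal G$ that Eq.~\eqref{trunc} holds for all clusters and all
$\omega$ occurs w.h.p.

Now fix a balanced $\tau$ constant on blocks, and an active row $i$. Let $\omega$
record its heavy cells, so that
$P_\omega\le\frac12m^2\sum_{j\ \rm heavy}r_{ij}^2\le\frac12m^2\phi(U)^2$. The pairs
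inside these cells carry no cannot--links. On $\mathcal G$, their contribution to
$\log L_\tau$ is therefore at most
\[
\beta e_\omega+\frac{(\rho-d\mu)P_\omega}n+O(1)
\le \frac m2\Big(1+\frac\delta2\Big)K\phi(U)^2+\frac{z_\omega}\eta+O(1).
\]
Apply Lemma~\ref{l:moments}(a) to the remaining pairs. The removed pairs have
$X^\sigma X^\tau=(q-1)^2$. So in Eq.~\eqref{second}, the term $|r_i-\bu|^2$ of an
active row is replaced by
\[
|r_i-\bu|^2-(1-1/q)^2\sum_{j\ \rm heavy}r_{ij}^2\le\gamma+1/q\le2\gamma .
\]
We conclude that $\E[L_\tau;\mathcal G]\le e^{o(n)}\prod_ie^{mG_i}$, where
\begin{equation}
G_i=\begin{cases}
\frac a2|r_i-\bu|^2&\text{for a quiet row,}\\[3pt]
\frac12(1+\frac\delta2)K\phi(U)^2+\frac2\eta\log(1/\gamma)\,N(U)+C\ell\gamma
&\text{for an active row.}
\end{cases}
\label{rows}
\end{equation}
By Eq.~\eqref{prior}, we may replace the average of this bound under $\pi$ by its
average under independent uniform block labels, at the price of a factor
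$e^{o(n)}$. The rows are then independent.

{\em Step 2: active rows.} An active row has
$\phi(U)^2\ge|r_i|^2-\gamma\ge\ell^{-8}/2$. For large $q$ we have
$\Lambda-\frac2\eta\log(1/\gamma)\ge(1-\delta/4)\ell$. By the hypothesis on $K$
and Eqs.~\eqref{iso} and~\eqref{range},
\[
G_i-\Lambda N(U)\le-\frac\delta8\,\ell D\,\phi(U)^2+C\ell^{-11}+o(1)
\le-\frac\delta{32}\,\ell^{-8}+C\ell^{-11}+o(1).
\]
For large $q$, Lemma~\ref{l:heavy} shows that $\E[e^{mG_i};\text{active}]$ is
exponentially small in $n$.

{\em Step 3: quiet rows.} Fix a quiet value $r$ of the row, and put
$b=2\bar a(r-\bu)$. The entries of $b$ sum to zero, and
$|b|\le C\ell^{-3}\le\epsilon^2/8$. For a block of size $s$,
\[
\frac1q\sum_je^{sb_j}\le1+\frac{s^2|b|^2}{2q}\,e^{s\epsilon^2/8}.
\]
Since $ce^{1-c}\le e^{-\epsilon^2/2}$, Eq.~\eqref{borel} gives
$\E[Se^{S\epsilon^2/8}]\le C/\epsilon\le C\ell$. The corresponding average over the
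nodes of a cluster converges to this value. Indeed, block sizes are dominated by
branching processes of mean $c+o(1)$, which gives uniform integrability. The
exponential Markov inequality now yields
\[
\P(r_i=r)\le\exp\Big(-m\,b\cdot r+\frac{C\ell\, m|b|^2}q\Big)
\le\exp(-m\bar a|r-\bu|^2)
\]
for large $q$. So this value contributes at most $\exp(-m\bar a|r-\bu|^2/2)$ to
$\E e^{mG_i}$. There are only polynomially many values of $r$.

{\em Step 4: conclusion.} Each row contributes a factor of at most $e^{o(n)}$. The
factor is exponentially small if we require $|r_i-\bu|\ge\eta'$, for any fixed
$\eta'>0$. Since $L\ge e^{-\sqrt n}$ w.h.p., all rows of a posterior sample tend
to $\bu$ in probability. Two posterior samples thus agree on a fraction
$1/q+o(1)$ of the nodes, under every renaming.

Suppose an estimator reached accuracy $\alpha>1/q$ with non--vanishing
probability. The two draws in Lemma~\ref{l:replica} would then have expected
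agreement
\[
\frac1n\sum_v|p_v|^2\ge\frac1q+\Big(\alpha-\frac1q\Big)^2,
\]
which is a contradiction.
\end{proof}

The threshold disappears when the constraints suffice without any help from the
graph. Since $K\ge c$, Theorem~\ref{t:boundary} and Lemma~\ref{l:blocks}(b) give
the following.

\begin{corollary}\label{c:end}
For every $q\ge3$ there is $\rho_1<q$ such that the clusters are detectable for
all $\rho>\rho_1$, whatever $d$ and $\theta$ are. For fixed $y$ and large $q$:

(a) if $y<y_*$ and $\rho\ge q(1-y/\log q)$, the clusters are detectable for all
$d$ and $\theta$;

(b) if $y>y_*$ and $\rho\le q(1-y/\log q)$, then for each $d$ they are
undetectable for all sufficiently small $\theta\ge0$.
\end{corollary}

At the other end of the boundary, $D(0)=2$. The unsupervised threshold is thus
$d=(2+o_q(1))\,q\log q/h(\mu)$ for bounded $\mu>0$. This matches the first moment
bound of~\cite{banks}, whose lower bound has $\mu^2$ in place of $h(\mu)$.

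\section{Clustering near the percolation threshold}
\label{s:window}

We now ask how much the constraints reveal by themselves. For $y<y_*$, put
\begin{equation}
\Psi(y)=1/t_y=A_y(t_y).
\end{equation}
As $y\uparrow y_*$, this tends to a positive limit, numerically about $0.17$. At
the percolation point, $\Psi(0)=2/\pi$.

\begin{theorem}\label{t:accuracy}
Fix $y<y_*$ and $\delta>0$. Let $\theta=0$ and $\rho=q(1-y/\log q)$, with $q$
sufficiently large.

(a) W.h.p., every assignment to $q$ clusters that satisfies all the constraints
has accuracy at least $(\Psi(y)-\delta)/\log q$.

(b) Every estimator has accuracy at most $(\Psi(y)+\delta)/\log q$ w.h.p.
\end{theorem}

The proof also identifies the recoverable nodes. To leading order, they are those
in blocks larger than $t_y\log^2q$. We drop the subscript $y$ from $A$, $B$
and $F$.

\begin{proof}[Proof of (a)]
Choose $t_0>t_y$ as in Lemma~\ref{l:blocks}(c), with $A(t_0)>\Psi(y)-\delta/2$.
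Keep only the blocks of size at least $s=\lceil t_0\ell^2\rceil$, and write
$\phi=\phi_s$. For a labeling $\tau$ of these blocks, define $r_{ij}$ as before.
Each row now sums to $\phi+o(1)$. Let $x_j=\sum_ir_{ij}$ be the column sums.

The number of pairs with equal labels in $\tau$ and different labels in $\sigma$
is $\frac12m^2(\sum_jx_j^2-\sum_i|r_i|^2)$. So the probability that $\tau$
violates no cannot--link is at most
\begin{equation}
\exp\Big(-\frac{mc}2\sum_i(\phi^2-|r_i|^2)-\frac{mc}2\sum_j(x_j-\phi)^2+o(n)\Big).
\label{first}
\end{equation}
Sum the factor of row $i$ over the $q^{mN_s+o(n)}$ labelings of its blocks. We use
Lemma~\ref{l:heavy} with $|r_i|^2\le\phi(U)^2+\gamma$. The logarithm of the sum,
multiplied by $\ell^2/m$, is at most
\begin{equation}
-F(t_0)+\max_U\Big[\tfrac12(\ell\phi(U))^2-\ell^3N(U)\Big]+o_q(1).
\label{rowfirst}
\end{equation}
By Eq.~\eqref{iso}, the bracket is at most $F(t)+o_q(1)$, where $t\ge t_0$ is
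determined by $A(t)=\min(\ell\phi(U),A(t_0))$. If $\ell\phi(U)\le2y_-$, we take
$t=\infty$. By the choice of $t_0$, the expression~\eqref{rowfirst} is at most
$o_q(1)$.

Fix $\eta\in(0,1/4)$. Call a row {\em bad} if all its entries are below
$(1-\eta)\phi$. For a bad row there are two cases.
\begin{itemize}
\item If $\phi(U)\le(1-\eta/2)\phi$, then $t$ is bounded away from $t_0$, and
Lemma~\ref{l:blocks}(c) applies.
\item Otherwise
$|r_i|^2\le(1-\eta)\phi\,\phi(U)+\gamma\le\phi(U)^2-\eta\phi^2/4+\gamma$.
\end{itemize}
In both cases, the bound~\eqref{rowfirst} improves to $-\eta'+o_q(1)$, with
$\eta'>0$ independent of $q$. So for large $q$, the expected number of consistent
labelings with at least $\eta q$ bad rows is exponentially small. By the second
term in Eq.~\eqref{first}, the same holds for labelings with
$\sum_j(x_j-\phi)^2\ge\eta q\phi^2$.

In any other labeling, at least $(1-\eta)q$ rows have an entry of size at least
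$(1-\eta)\phi$. A column with $k\ge2$ such entries has
$(x_j-\phi)^2\ge(k-1)\phi^2/4$. After discarding at most $4\eta q$ rows, these
entries therefore lie in distinct columns. The accuracy is at least
$(1-5\eta)(1-\eta)\phi$. Taking $\eta$ small proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Choose $t_1<t_y$ with $A(t_1)<\Psi(y)+\delta/2$. Call a block {\em small} if its
size is below $t_1\ell^2$. Let $Z$ be the number of small blocks lying in heavy
cells of $(\sigma,\tau)$. We first show that $Z$ is small for a posterior sample.

Treat every row as active in Step 1 of the proof of Theorem~\ref{t:boundary}(b).
Since $\theta=0$, no truncation event is needed, and $a\le C$. We get
$G_i=\frac c2\phi(U)^2+C\gamma$. Multiply $L_\tau$ by $e^{\eta\ell Z}$, with
$\eta\in(0,1/2)$ to be chosen. By Eq.~\eqref{prior} and Lemma~\ref{l:heavy},
\begin{equation}
\frac1n\log\E\sum_\tau\pi(\tau)L_\tau e^{\eta\ell Z}
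\le\max_{z\ge0}\Big[\E\Big(z-\frac{\kappa(S)}S\Big)_+-\frac{z^2}{2c}\Big]
+C\gamma+o(1),
\label{tilt}
\end{equation}
where $\kappa(s)=\Lambda-\eta\ell\,\one\{s<t_1\ell^2\}$. The expectation on the
left is conditional on $\sigma$ and the must--links. Here we wrote
$\frac c2\phi(U)^2=\max_z[z\phi(U)-z^2/(2c)]$, and then maximized over $U$ one
block at a time.

Replace $z$ by $z/\ell$ and multiply the bracket by $\ell^2$. By
Lemma~\ref{l:blocks}(a), the result is at most $Cz(1+\sqrt z)-z^2/3$, so only
bounded $z$ matter. It converges locally uniformly to a function $\Phi_\eta(z)$.
For $\eta=0$,
\[
\Phi_0(z)=zA(1/z)-B(1/z)-z^2/2\le F(1/z)\le F^* .
\]
Fix $z_0\in(1/t_y,1/t_1)$. If $\eta\le1-z_0t_1$, small blocks do not contribute
for $z\le z_0$, so $\Phi_\eta=\Phi_0$ there. For $z\ge z_0$ we have
\[
\Phi_\eta(z)\le\Phi_0(z)+\eta B((1-\eta)/z)\le\Phi_0(z)+C\eta z^{3/2}.
\]
On this range $\Phi_0<F^*$, and $\Phi_0(z)/z^2\to-1/2$. Hence
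$\Phi_0(z)\le F^*-z^2/C$. So we can fix $\eta>0$ with $\sup\Phi_\eta\le F^*$.

The right side of Eq.~\eqref{tilt} is then at most $(F^*+o_q(1))/\ell^2$. On the
other hand, Eq.~\eqref{Llow} at $s=\lceil t_y\ell^2\rceil$ gives
$\frac1n\log L\ge(F^*-o_q(1))/\ell^2$. By Markov's inequality, for any fixed
$\eta'>0$ and large $q$, a posterior sample has $Z\le\eta'n/\ell^3$ w.h.p.

Under any renaming, the cells on which $\sigma$ and $\tau$ agree and which are not
heavy contain at most $\gamma n$ nodes. So the two assignments agree on at most
$(\eta'\ell^{-3}+\gamma)n$ small blocks.

Now let $\alpha$ and the marginals be as in Lemma~\ref{l:replica}. Write $p_b$ for
the marginal on a block $b$, and $s_b$ for its size. Then
\[
\sum_{b\ \rm small}|p_b|^2\le(\eta'\ell^{-3}+\gamma+o(1))\,n,\qquad
\sum_{b\ \rm small}s_b^2\le C\ell n,
\]
the second bound by Eq.~\eqref{borel}. Count all nodes in the other blocks as
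correct, and apply Cauchy--Schwarz to the small ones:
\[
\alpha\le\frac{A(t_1)+o_q(1)}\ell+\frac1n\sum_{b\ \rm small}s_b|p_b|
\le\frac{A(t_1)+C\sqrt{\eta'}+o_q(1)}\ell .
\]
Taking $\eta'$ small proves (b).
\end{proof}

\section{Clustering with efficient methods}
\label{s:efficient}

The estimators above rely on exhaustive search. A natural efficient substitute
combines transitivity with {\em elimination}. Start from $q$ blocks that are
pairwise cannot--linked, called anchors, and give them distinct labels. Whenever
an unlabeled block has cannot--links to $q-1$ distinct labels, give it the
remaining one. The rule makes no errors, up to renaming. It is the usual
propagation of frozen colors in planted coloring~\cite{quiet}, applied to blocks.

\begin{theorem}\label{t:elim}
Let $q\ge3$.

(a) If $\rho<q$, then w.h.p.\ elimination labels nothing beyond the anchors,
however they are chosen.

(b) There is $\varphi_q>0$ such that, for every $\rho>q$, elimination from the $q$
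largest blocks labels at least $\varphi_qn$ nodes w.h.p. One can take
$\varphi_q=(2/\pi-o_q(1))/\log q$.

(c) If $\rho=q(1-y/\log q)$ with $y<0$ fixed, it labels at least
$(\Psi(y)-o_q(1))\,n/\log q$ nodes w.h.p.
\end{theorem}

The giant blocks themselves have vanishing density as $\rho\downarrow q$. Part (b)
says that they nevertheless start a cascade whose size does not vanish. By
Theorem~\ref{t:accuracy}(b), the yield in (c) is optimal to leading order when
$\theta=0$.

\begin{proof}
(a) The first newly labeled block and three suitable anchors would give four
blocks with five cannot--linked pairs. Given the must--links, the expected number
of such quadruples is at most $(\rho/n)^5(\sum_bs_b^3)^4$. This is $O(1/n)$
w.h.p., since $c<1$.

(b) For $c>1$, the $q$ largest blocks are the giants, and they are pairwise
cannot--linked w.h.p. In the local tree limit, a block of size $S$ has a
Poisson$(cS)$ number of cannot--links to each other cluster. They lead to
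independent copies of the same tree. So after $k$ rounds the labeled fraction is
at least $x_k-o(1)$, where
\[
x_0=\P(S=\infty)>0,\qquad x_{k+1}=f(x_k),\qquad
f(x)=\E\big[(1-e^{-cSx})^{q-1}\big].
\]
The sequence $x_k$ increases to a positive fixed point. It is therefore enough to
show that $f(x)>x$ on a suitable interval $(0,x']$.

The function $f$ increases with $c$. By Eq.~\eqref{borel} at $c=1$, we have
$\P(S\ge s)\ge s^{-1/2}/C$ for all $c\ge1$. Hence
$f(x)\ge(1-e^{-1})^{q-1}\sqrt x/C$. This exceeds $x$ on an interval that depends
only on $q$, which gives $\varphi_q>0$.

For the asymptotic claims, let $c=1-y/\ell$ with $y\le0$. For $\eta\in(0,1)$,
\[
f(z/\ell)\ge(1-q^{-\eta})\,\P\big(S\ge(1+\eta)\ell^2/z\big).
\]
By the tail bound, this exceeds $z/\ell$ for large $q$ and all $z$ below some
constant $z_1>0$. On $[z_1,\Psi(y)-\delta]$, the right side multiplied by $\ell$
converges uniformly to $A_y((1+\eta)/z)$. Lemma~\ref{l:blocks}(c) gives
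$A_y(1/z)>z$ on this interval, so the limit exceeds $z$ when $\eta$ is small. This
proves (c). The case $y=0$ and monotonicity in $c$ complete (b).
\end{proof}

Below percolation, we give evidence that the information in the constraints is
hard to use. Let $Q_0$ be the model without clusters. Under $Q_0$, edges have
probability $d/n$, pairs are queried with probability $\rho/n$, and each answer is
independently a must--link with probability $1/q$.

\begin{theorem}\label{t:low}
(a) Suppose that $\lambda:=\rho/(q-1)+d\theta^2<1$. There are $\delta>0$ and
$C_0$, independent of $n$, such that every polynomial $f$ of degree at most
$\delta n$ in the edge and constraint indicators satisfies
$|\E f|\le C_0(\E_{Q_0}f^2)^{1/2}$.

(b) Let $0<y<y_*$, let $q$ be large, and let $q(1-y/\log q)\le\rho<q$. Under
$Q_0$, w.h.p.\ no assignment to $q$ clusters satisfies the constraints.
\end{theorem}

So for $\theta=0$ and $q(1-y/\log q)\le\rho<q-1$, checking satisfiability
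distinguishes the two models, but low--degree polynomials do not. The bound in (a)
is the usual low--degree evidence for hardness~\cite{hopkins,bbkmw}. It is not a
lower bound against all algorithms.

\begin{proof}
(a) Given $\sigma$, the likelihood ratio relative to $Q_0$ is
$\prod(1+X^\sigma_{vv'}Y_{vv'})(1+X^\sigma_{vv'}Y'_{vv'})$. Here $Y$ equals $1$ on
a must--link, $-1/(q-1)$ on a cannot--link and $0$ otherwise, and $Y'$ is a
multiple of the centered edge indicator. Under $Q_0$ these variables are
independent and centered. Their variances are $\rho/((q-1)n)$ and
$d\theta^2/(n-d)$, with sum $\lambda_n/n$, where $\lambda_n\to\lambda$.

Expand the product and average over $\sigma$. The terms are orthogonal, and only
those with at most $\delta n$ factors correlate with $f$. Let $\tau$ be an
independent copy of $\sigma$. The squared norm of those terms is at most
\[
\E\sum_{k\le\delta n}\frac{W^k}{k!},\qquad
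W=\frac{\lambda_n}{2n}\sum_{v,v'}X^\sigma_{vv'}X^\tau_{vv'}
=\frac{\lambda_nn}2\sum_i|r_i-\bu|^2 .
\]
Indeed, the additional terms in the expansion of $W^k$ have means of the form
$(\E\prod X^\sigma)^2\ge0$.

The matrix $(r_{ij})$ has probability $(m!)^{2q}/(n!\prod_{ij}(mr_{ij})!)$. Fix
$\lambda'\in(\lambda,1)$. By Stirling's formula, in a small neighborhood of the
uniform matrix this is
\[
O\big(n^{-(q-1)^2/2}\big)\exp\Big(-\frac{\lambda'n}2\sum_i|r_i-\bu|^2\Big).
\]
The matrices lie on a lattice of dimension $(q-1)^2$. So the mean of $e^W$ over
this neighborhood is bounded. The complement has exponentially small probability.
On it, $W\le qn$ and the truncated series is at most
$\delta^{-\delta n}e^{\delta qn}$. Its contribution vanishes for small $\delta$.

(b) Under $Q_0$, the must--link graph is an Erd\H os--R\'enyi graph of mean degree
$c<1$, so the block sizes have the same limiting law. Any labeling of the blocks
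of size at least $s$ gives equal labels to at least $(\phi_s^2-o(1))n^2/(2q)$
pairs. The expected number of consistent labelings is thus at most
\[
\exp\big(n[\ell N_s-(1-1/q)c\phi_s^2/2+o(1)]\big).
\]
By Lemma~\ref{l:blocks}(b), the exponent is negative for some $s$.
\end{proof}

\section{Discussion}
\label{s:discussion}

For two clusters, three events occur at the same constraint density: the detection
threshold disappears, the constraints pass the Kesten--Stigum bound, and
transitivity produces a giant labeled set. For many clusters they separate. They
occur, respectively, at
\[
\rho=q\Big(1-\frac{y_*+o_q(1)}{\log q}\Big),\qquad \rho=q-1,\qquad \rho=q .
\]
At the first of these points, the optimal accuracy multiplied by $\log q$ jumps in
the large $q$ limit. The blocks responsible have size of order $\log^2q$. No block
fixes the label of another, but the cannot--links among them leave essentially one
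way to label them all. In particular, an estimator that enforces the constraints,
as in~\cite{vga}, is optimal to leading order in this window when the graph is
uninformative.

At lower densities, the constraints shift the boundary. For large $q$, bounded
contrast and fixed $c<1$, they reduce the required mean degree by the factor
$D(c)/2$. Close to percolation, this factor is about $2.6\,(1-c)$. The
Kesten--Stigum degree is reduced by about $1-c$, but it starts higher by a factor
of order $q/\log q$. So a wide gap between the two remains for every fixed $c<1$.

Several questions are left open. Our matching bounds are asymptotic in $q$, and do
not give the exact threshold for small $q$ or for unbounded contrast. We have not
shown that an efficient method reaches the optimal accuracy for $q-1<\rho\le q$.
Finally, the proofs contract must--links into blocks, so they need the must--links
to be correct. It would be useful to know how much of the gain survives when a few
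of them are wrong.

\end{document}
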